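# Minimax Inference on Counterfactual Distributions under Quantile Regression, Distribution Regression, and a Model That Contains Both

Claude

*Autonomous unpublished manuscript*

**Abstract.** Counterfactual distributions are usually estimated by fitting a quantile or distribution regression in one population and averaging the fit over the covariates of another. We determine how much each regression model, by itself, allows one to learn. There are $d$ regressors and $n$ observations per population. The ratio of the covariate densities is bounded, and no other regularity condition is imposed. Up to logarithmic factors in the second term, the minimax rate in Kolmogorov distance is $n^{-1/2}+d/n$ under distribution regression and $n^{-1/2}+(d/n)^{3/4}$ under quantile regression. It is $n^{-1/2}+(d/n)^{2/3}$ under a half-space model that contains both and is closed under censoring and rounding. Root-$n$ inference is thus possible with up to about $n^{1/2}$, $n^{1/3}$ and $n^{1/4}$ regressors, respectively, and no more. Below these thresholds we construct bootstrap confidence bands that are valid on the whole real line, uniformly over the model.

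We also show that the standard quantile regression estimator does not attain these rates. In a fixed, correctly specified model with an even number $d\ge4$ of regressors and bunching at one outcome value, it converges no faster than $n^{-1/d}$. Our estimator is root-$n$ consistent and asymptotically Gaussian in the same model.

## 1. Introduction

Many questions in empirical economics concern a distribution that is never observed. One example is the distribution of wages that women would earn if they were paid like men with the same characteristics. Another is the distribution of today's wages with the workforce of a decade ago (DiNardo, Fortin, and Lemieux, 1996). Each combines the conditional distribution of an outcome in one population with the covariate distribution of another.

Chernozhukov, Fernández-Val, and Melly (2013, CFM hereafter) developed the standard inference theory for these objects. Their leading models are linear quantile regression (QR) and distribution regression (DR). They point out that neither model contains the other, and they leave the choice to practical considerations. In their application wages pile up at the minimum wage and at round numbers, which their conditions for QR exclude, and they select DR on the evidence of simulations and specification tests. This raises three questions. Does QR really fail for irregular outcomes? If it does, is the fault with the estimator or with the model? And can one avoid choosing between the two models?

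The objective of this paper is to answer these questions. We keep the regression model and an overlap condition, and drop every other assumption. The outcome may be continuous, discrete, mixed or singular. The design may be degenerate or heavy-tailed, and the number of regressors may grow with the sample size. Besides QR and DR, we study the model in which the conditional distribution function has half-spaces as its level sets. This half-space (HS) model contains QR, DR with any link, and their censored and rounded versions.

There are three sets of results. The first is an inference theory under one high-level condition. We correct a regression estimator with weights that balance differences of half-spaces, each to within its own sampling error. We derive a finite-sample risk bound, a functional central limit theorem, and the uniform validity of a multiplier bootstrap. CFM require a root-$n$ Gaussian limit for the estimated conditional distribution. For fixed $d$, a logarithmic rate is enough here.

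The second and main set of results gives the minimax rate in each model, up to logarithmic factors:

| Model | Minimax rate | Critical number of regressors |
|---|---|---|
| Distribution regression | $n^{-1/2}+d/n$ | $n^{1/2}$ |
| Quantile regression | $n^{-1/2}+(d/n)^{3/4}$ | $n^{1/3}$ |
| Half-space model | $n^{-1/2}+(d/n)^{2/3}$ | $n^{1/4}$ |

With few regressors, one procedure is root-$n$ valid under all the models at once, so no choice is needed. With many regressors, QR is less informative than DR in the worst case, whatever estimator is used.

The third result concerns the QR plug-in estimator of Gosling, Machin, and Meghir (2000), Machado and Mata (2005), and CFM. We show that it is subject to a curse of dimensionality in a correctly specified linear model. Its error can be at least of order $n^{-1/d}$, even when the two populations coincide.

This paper contributes to the literature on regression-based counterfactual analysis. Koenker, Leorato, and Peracchi (2013) compare the asymptotic variances of QR and DR in regular models. Belloni, Chernozhukov, Chetverikov, and Fernández-Val (2019) treat the QR process with many regressors, for conditional densities that are smooth and bounded above and below. Chernozhukov, Fernández-Val, Melly, and Wüthrich (2020) turn bands for distribution functions into bands for quantile functions of discrete outcomes. Knight (1998) derives nonstandard rates for median regression coefficients under irregular error laws. To our knowledge, neither the minimax comparison nor the $n^{-1/d}$ phenomenon appears in this literature.

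Our correction belongs to a second literature. It has the augmented form of Robins, Rotnitzky, and Zhao (1994), used for distributional parameters by Belloni, Chernozhukov, Fernández-Val, and Hansen (2017); see also Escanciano and Gazzei (2026). The idea of balancing the possible regression errors, so that no model for the propensity score is needed, comes from Athey, Imbens, and Wager (2018) and Hirshberg and Wager (2021). The latter paper is the closest to our upper bounds, and its theory for Donsker classes applies to our problem at a single threshold with $d$ fixed. Hirshberg, Maleki, and Zubizarreta (2019) and Kong (2025) study such weights without augmentation. What we add is uniformity over thresholds and data distributions, and the sharp dependence on $d$.

Other ingredients also have precedents. Functions with half-space level sets were studied in learning theory by Kalai (2007), under a Lipschitz condition. Our HS estimator integrates the maximum score estimator of Manski (1975) over probability levels, as in Langford and Zadrozny (2005) and Kordas (2006). Our lower bounds perturb the regression and the covariate distribution jointly, following Robins, Tchetgen Tchetgen, Li, and van der Vaart (2009). They hide an oscillation in a random Gaussian direction, a device used by Diakonikolas, Kane, and Stewart (2017) and Bruna, Regev, Song, and Tang (2021).

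The paper proceeds as follows. Section 2 describes the setting and the models, and Section 3 defines the procedures. Section 4 gives the theory under a high-level condition. Section 5 verifies that condition and states the minimax theorem. Section 6 treats the plug-in estimator, and Section 7 concludes. All proofs are in the Appendix.

## 2. The Setting and the Regression Models

### 2.1. Counterfactual distributions

In population 0 we observe an outcome $Y$ and regressors $X\sim P_0$, with conditional distribution function $F(y|x)$. In population 1 we observe regressors $\tilde X\sim P_1$. The regressors lie in a Borel set $\mathcal X\subseteq\{1\}\times\mathbb R^{d-1}$, so they include a constant. They may be transformations of underlying covariates. The target is
$$\theta(y):=F_{Y\langle0|1\rangle}(y)=\int F(y|x)\,dP_1(x),\qquad y\in\mathbb R .$$
It has a causal interpretation under conditional exogeneity (CFM, Lemma 2.1).

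**Condition S.** *(a) $(Y_i,X_i)_{i\le n}$ and $(\tilde X_i)_{i\le n}$ are independent random samples from the two populations, and $1\le d\le n$. (b) The ratio $w=dP_1/dP_0$ exists and satisfies $w\le M$, for a fixed $M\ge2$.*

The procedures below use neither $M$ nor any model for $w$.

### 2.2. Models for the conditional distribution

A *half-space* is a set $\{x:x'b\ge0\}$ with $b\in\mathbb R^d$. We call $f:\mathcal X\to\mathbb R$ *quasi-linear* if, on every finite subset of $\mathcal X$, each level set $\{f\ge u\}$ coincides with a half-space. Fix a continuous distribution function $\Lambda$, such as the logistic or the normal.

**Model DR.** For each $y$, either $F(y|x)=\Lambda(x'\beta(y))$ on $\mathcal X$, or $F(y|\cdot)$ is identically 0 or 1.

**Model QR.** The conditional quantile function is $x'\beta(u)$ for all $u\in(0,1)$ and $x\in\mathcal X$. That is, $F(y|x)\ge u$ if and only if $x'\beta(u)\le y$.

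**Model HS.** For each $y$, the function $F(y|\cdot)$ is quasi-linear.

**Lemma 2.1 (Scope of the half-space model).** *(1) HS contains QR, DR, and every model $F(y|x)=\Lambda_y(x'\beta(y))$ with unknown nondecreasing links $\Lambda_y$. (2) Pointwise limits of quasi-linear functions are quasi-linear. (3) If $Y$ obeys HS, so does every nondecreasing function of $Y$. (4) If $\mathcal X$ is convex, HS holds if and only if $F(y|x)$ lies between $F(y|x_0)$ and $F(y|x_1)$ whenever $x$ lies on the segment from $x_0$ to $x_1$.*

Part (1) covers location, transformation and Cox models. Part (3) covers top coding, censoring at a minimum wage, and rounding by an unknown rule.

## 3. Estimation and Inference Methods

Let $\widehat P_0$ and $\widehat P_1$ be the empirical measures of the two samples. Let $\mathcal S$ be the set of all observed regressor values, and put
$$\delta:=d\log n/n .$$

### 3.1. Estimation of the conditional distribution

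Let $\mathcal D$ consist of the indicators of half-spaces and the functions $x\mapsto\Lambda(x'b)$.

**1. Distribution regression.** For each $y$, let $\widehat F(y|\cdot)$ minimize $\widehat P_0(1\{Y\le y\}-f(X))^2$ over $f\in\mathcal D$, to within $1/n$.

**2. Quantile regression.** A *candidate* is a function
$$\tilde F(y|x)=\frac1n\sum_{k=1}^n1\{x'b_k\le y\},\qquad\text{where } x'b_1\le\dots\le x'b_n\text{ on }\mathcal S .$$
A *test region* is a set $\Gamma=\{(y,x):x\in A,\ x'b<y\le x'\bar b\}$, where $A$ is an intersection of at most nine half-spaces. The frequency of $\Gamma$ predicted by a conditional distribution $\tilde F$ is
$$\tilde F[\Gamma]:=\frac1n\sum_{i=1}^n1_A(X_i)\big(\tilde F(X_i'\bar b|X_i)-\tilde F(X_i'b|X_i)\big)_+ .$$
Let $\widehat F$ be a candidate that minimizes
$$\sup_\Gamma\big|\widehat P_0(\Gamma)^{1/2}-\tilde F[\Gamma]^{1/2}\big| .\tag{3.1}$$
The criterion takes finitely many values, so a minimizer exists. This is a minimum distance estimator in the tradition of Yatracos (1985).

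**3. Half-space model.** Let $\widehat H(y,u)$ maximize $\sum_i(1\{Y_i\le y\}-u)1_H(X_i)$ over half-spaces $H$, and set
$$\widehat F(y|x)=\int_0^11\{x\in\widehat H(y,u)\}\,du .$$

### 3.2. Estimation of the counterfactual distribution

Let $\mathcal G=\{f-\bar f:f,\bar f\in\mathcal D\}$. For $g\in\mathcal G$ and weights $v\in\mathbb R^n$, define
$$s(g):=(\delta\,\widehat P_0g^2)^{1/2}+\delta,\qquad B(v):=\sup_{g\in\mathcal G}\frac{|n^{-1}\sum_iv_ig(X_i)-\widehat P_1g|}{s(g)} .$$
Thus $B$ measures imbalance on a finer scale for functions that are small in the sample. The weights solve the convex program
$$\widehat w:=\arg\min_{v\in[0,\log n]^n}J(v),\qquad J(v):=\frac1n\sum_iv_i^2+\frac{B(v)^2}{\log n}.\tag{3.2}$$
They depend neither on the outcomes nor on $y$. The estimator is
$$\widehat\theta(y):=\frac1n\sum_i\widehat F(y|\tilde X_i)+\frac1n\sum_i\widehat w_i\big(1\{Y_i\le y\}-\widehat F(y|X_i)\big).\tag{3.3}$$

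### 3.3. Inference

**Algorithm 1 (Simultaneous confidence band).** (i) Compute $\widehat F$, $\widehat w$ and $\widehat\theta$. (ii) With independent standard normal variables $\xi_i,\tilde\xi_i$, form
$$\widehat{\mathbb Z}^*(y)=\frac1{\sqrt n}\sum_i\Big[\xi_i\widehat w_i\big(1\{Y_i\le y\}-\widehat F(y|X_i)\big)+\tilde\xi_i\big(\widehat F(y|\tilde X_i)-\widehat\theta(y)\big)\Big].$$
(iii) Let $\widehat c$ be the $(1-\alpha)$-quantile of $\|\widehat{\mathbb Z}^*\|:=\sup_y|\widehat{\mathbb Z}^*(y)|$ given the data. (iv) Report $\widehat\theta(y)\pm(\widehat c+\eta)/\sqrt n$, where $\eta>0$ is an arbitrarily small constant. ∎

The constant $\eta$ guards against nearly degenerate outcomes, as in Andrews and Shi (2013). Inverting the band gives a band for the counterfactual quantile function (Chernozhukov et al., 2020).

## 4. Inference Theory under a General Condition

Throughout, $c$ and $C$ are positive constants that depend only on $M$ unless stated otherwise, and $n$ exceeds such a constant. The data distribution and $d$ may change with $n$.

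**Condition E.** *For a sequence $e_n\ge\delta$, the following holds with probability at least $1-C/n$. For every $y$ there are functions $g_{y,u}\in\mathcal G$, $u\in(0,1)$, such that*
$$\widehat F(y|\cdot)-F(y|\cdot)=\int_0^1g_{y,u}\,du\ \text{ on }\mathcal S,\qquad\int_0^1\widehat P_0g_{y,u}^2\,du\le e_n .$$

Suppose $\widehat F(y|\cdot)$ and $F(y|\cdot)$ are both quasi-linear on $\mathcal S$. Then we may take $g_{y,u}=1\{\widehat F(y|\cdot)\ge u\}-1\{F(y|\cdot)\ge u\}$, and Condition E only asks that the mean absolute error be at most $e_n$. Write $U_i(y)=1\{Y_i\le y\}-F(y|X_i)$.

**Theorem 4.1 (Expansion and risk bound).** *Under Conditions S and E,*
$$\widehat\theta(y)-\theta(y)=\frac1n\sum_i\big[\widehat w_iU_i(y)+F(y|\tilde X_i)-\theta(y)\big]+\mathrm{Rem}(y),\tag{4.1}$$
*where $\|\mathrm{Rem}\|\le C(\delta e_n\log n)^{1/2}$ with probability at least $1-C/n$. Moreover,*
$$E\big[\|\widehat\theta-\theta\|\wedge1\big]\le C\big\{n^{-1/2}+(\delta e_n\log n)^{1/2}\big\}.$$

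**Theorem 4.2 (Limit theory and validity of the bootstrap).** *Suppose Conditions S and E hold and $e_nd\log^3n\to0$.*

*(1) Along every such sequence of data distributions, and for every $\eta>0$,*
$$\limsup_n\Pr\big(\sqrt n\|\widehat\theta-\theta\|\le\widehat c-\eta\big)\le1-\alpha\le\liminf_n\Pr\big(\sqrt n\|\widehat\theta-\theta\|\le\widehat c+\eta\big).$$

*(2) If the data distribution is fixed, then $\sqrt n(\widehat\theta-\theta)\rightsquigarrow\mathbb Z$ and $\widehat{\mathbb Z}^*\rightsquigarrow_{\Pr}\mathbb Z$ in $\ell^\infty(\mathbb R)$, where*
$$\mathbb Z(y)=\mathbb G_0\big(w(X)[1\{Y\le y\}-F(y|X)]\big)+\mathbb G_1\big(F(y|\cdot)\big),$$
*and $\mathbb G_0,\mathbb G_1$ are independent Brownian bridges for the two populations. If $\mathbb Z$ is not identically zero, the band with $\eta=0$ has limiting coverage $1-\alpha$.*

These are the first main results of the paper. They require no limit law for $\widehat F$, no continuity in $y$, and no trimming. The process $\mathbb Z$ corresponds to the efficient influence function of the unrestricted model (Hahn, 1998). As in CFM, the functional delta method extends part (2) to Hadamard differentiable functionals of $\theta$.

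**Remark 4.1 (Misspecification).** Fix any data distribution that satisfies Condition S. With any of the three first stages, $\|\widehat\theta-\theta\|\to0$ in probability even if all three models are false. The proof is in Appendix D. ∎

## 5. Minimax Theory under Primitive Conditions

### 5.1. Verification of the general condition

**Lemma 5.1 (First-stage rates).** *Suppose Condition S holds and $\delta\le1$. In each model, the corresponding estimator of Section 3.1 satisfies Condition E, with*
$$e_n=C\delta\ \ (\mathrm{DR}),\qquad e_n=C\delta^{1/2}\log^{7/2}n\ \ (\mathrm{QR}),\qquad e_n=C\delta^{1/3}\ \ (\mathrm{HS}).$$

### 5.2. Minimax rates

For a model $\mathcal M$, define
$$\mathcal R_n(\mathcal M):=\inf_{\tilde\theta}\ \sup E\big[\|\tilde\theta-\theta\|\wedge1\big].$$
The infimum is over all estimators. The supremum is over all $(\mathcal X,P_0,P_1,F)$ that satisfy Condition S and $\mathcal M$. Put
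$$a(\mathrm{DR})=1,\qquad a(\mathrm{QR})=3/4,\qquad a(\mathrm{HS})=2/3 .$$

**Theorem 5.1 (Minimax rates for counterfactual distributions).** *Let $\mathcal M\in\{\mathrm{DR},\mathrm{QR},\mathrm{HS}\}$ and $a=a(\mathcal M)$. For all $1\le d\le n$,*
$$c\Big\{n^{-1/2}+\frac{(d/n)^a}{\log n}\Big\}\le\mathcal R_n(\mathcal M)\le C\Big\{n^{-1/2}+(d/n)^a\log^3n\Big\}.$$
*The estimator (3.3) attains the upper bound.*

**Corollary 5.1 (Critical number of regressors).** *(1) If $\sqrt n(d/n)^a\log^4n\to0$, then $\widehat\theta$ is root-$n$ consistent and the band of Algorithm 1 is asymptotically valid, both uniformly over $\mathcal M$. (2) If $\sqrt n(d/n)^a/\log n\to\infty$, then no estimator is uniformly root-$n$ consistent. In that case no band with uniform coverage $1-\alpha>1/2$ has width $O_{\Pr}(n^{-1/2})$ uniformly over $\mathcal M$.*

Theorem 5.1 is the central result of the paper. The exponents have the following informal explanation. Split the population into $K$ equal groups, such that the threshold $y$ sits at a different conditional rank in each. Under QR or HS, the function $F(y|\cdot)$ can then have a step of height about $1/K$ across a separate unknown hyperplane in every group. The ratio $w$ can be correlated with these steps at level $\rho=(dK/n)^{1/2}$ without the covariates revealing the hyperplanes. This moves $\theta(y)$ by about $\rho/K$.

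The outcomes must not reveal the hyperplanes either. Under HS the outcome can be binary, and then it suffices that $n/K^3\lesssim d$. This gives $(d/n)^{2/3}$. Under QR a fraction $1/K$ of the outcomes in a group is highly informative, so we need $n/K^2\lesssim d$. This gives $(d/n)^{3/4}$. Under DR all groups share one index, which can be hidden only in a subpopulation of mass about $d/n$.

**Remark 5.1 (Bounded densities and rounding).** The least favorable QR models have bounded conditional densities, and the problem is invariant to rescaling $Y$. An upper bound on the density alone therefore does not improve the exponent $3/4$. The least favorable HS models arise by recording only the sign of an outcome that obeys QR. Coarse recording alone therefore moves the exponent from $3/4$ to $2/3$. ∎

## 6. Bunching and the Plug-in Estimator

Let $\widehat\beta(u)$ be the estimator of Koenker and Bassett (1978). For a trimming constant $\varepsilon$, the QR estimator of CFM is
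$$\widehat\theta^{\,\mathrm{plug}}(y)=\varepsilon+\int_\varepsilon^{1-\varepsilon}\frac1n\sum_i1\{\tilde X_i'\widehat\beta(u)\le y\}\,du .$$
Let $d\ge4$ be even. Let $T$ and $V$ be independent and uniform on $[-1,1]$ and $[-2,2]$, and set
$$Y=(V-T)^{d-1},\qquad X=(1,T,\dots,T^{d-1})',\qquad P_1=P_0 .\tag{6.1}$$
The conditional quantile function is $(4u-2-t)^{d-1}$, so QR holds exactly. All variables are bounded and $Y$ has no atoms. Since $F(0|x)\in[1/4,3/4]$, trimming with $\varepsilon<1/4$ causes no bias near zero. The model falls outside the theory of CFM because the conditional density has a pole at zero. In economic terms, outcomes bunch near one value, whose conditional rank varies with the covariate.

**Theorem 6.1 (A curse of dimensionality for the plug-in estimator).** *Consider model (6.1) and fix $\varepsilon\in(0,1/4)$. For every $\alpha\in(0,1)$ there is $c=c(d,\varepsilon,\alpha)>0$ such that, for every $y_0>0$,*
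$$\liminf_n\Pr\Big(\sup_{|y|\le y_0}|\widehat\theta^{\,\mathrm{plug}}(y)-\theta(y)|\ge c\,n^{-1/d}\Big)\ge1-\alpha .$$

This is the last main result. With a cubic specification the rate is already no better than $n^{-1/4}$. In the same model, $\sqrt n(\widehat\theta-\theta)$ has a Gaussian limit by Theorem 4.2 and Lemma 5.1. For fixed $d$, the failure therefore belongs to the estimator and not to the model.

## 7. Conclusion and Open Questions

We have determined the accuracy with which counterfactual distributions can be estimated under quantile regression, distribution regression, and a common generalization. With a fixed number of regressors, one procedure gives root-$n$ inference in all three models without conditions on the type of outcome. With many regressors the models separate, at about $n^{1/2}$, $n^{1/3}$ and $n^{1/4}$.

Three limitations remain. First, the bounds differ by logarithmic factors. Second, the comparison concerns the worst case, and in regular models the plug-in estimators can have smaller variance than ours. Third, the procedures search over half-spaces, and we offer no efficient algorithm when $d$ is large. Whether the QR and HS rates can be attained in time polynomial in $n$ and $d$ is open.

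## Appendix A. Notation

We write $Pf=\int f\,dP$, $e_1$ for the first unit vector, and $\|v\|_n^2=n^{-1}\sum_iv_i^2$. We identify $w$ with the vector $(w(X_i))_{i\le n}$. Weak convergence $\rightsquigarrow$ and its bootstrap version $\rightsquigarrow_{\Pr}$ are as in van der Vaart and Wellner (1996, VW). Minimizers are selected measurably, and the bounds hold for every selection. Because $x$ includes a constant, the complement of a half-space coincides with a half-space on any finite set. Hence, on $\mathcal S$, the set where a quasi-linear function lies in a given interval is an intersection of two half-spaces.

## Appendix B. Tools

We use Theorem 6 of Maurer and Pontil (2009). Let $\mathcal F$ be a class of $[0,1]$-valued functions whose restriction to any $2n$ points has a $1/n$-net in the supremum norm of size at most $N$. Let $n\ge16$ and $t=\log(10N/\pi)$. Then, with probability at least $1-\pi$,
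$$Pf-\widehat Pf\le(18V_n(f)t/n)^{1/2}+15t/(n-1)\quad\text{for all }f\in\mathcal F,$$
where $V_n$ is the sample variance.

Call *basic* the following functions of $(y,x)$, indexed by $b\in\mathbb R^d$:
$$1\{x'b\ge0\},\qquad\Lambda(x'b),\qquad1\{y\le x'b\},\qquad F(x'b|x).$$

**Lemma B.1 (Relative deviations).** *Let $\mathcal K$ be the class obtained by substituting basic functions and $w$ into a fixed polynomial. On any $2n$ points, $\mathcal K$ has a $1/n$-net of size $n^{Cd}$. For either sample, with probability at least $1-C/n$, all $g\in\mathcal K$ satisfy*
$$|\widehat Pg-Pg|\le C\{(\delta\widehat Pg^2)^{1/2}+\delta\},\qquad Pg^2\le C(\widehat Pg^2+\delta),\qquad\widehat Pg^2\le C(Pg^2+\delta).$$
*Here $C$ may also depend on the polynomial.*

*Proof.* Each basic function is nondecreasing and right-continuous in $x'b$. Its values at $2n$ points, rounded down to multiples of $n^{-2}$, are therefore determined by at most $2n^3$ inequalities of the form $x_i'b\ge t$. By Sauer's lemma there are at most $(2n^3+1)^d$ patterns. The polynomial is Lipschitz on bounded sets, so the bound on nets follows. Apply the quoted inequality, after an affine rescaling, to $\pm g$ and $\pm g^2$. The last two claims follow from $g^4\le Cg^2$. ∎

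Apply the lemma to $\mathcal G$ and $w\mathcal G$, and use $P_1g^2\le MP_0g^2$. We obtain an event $\mathcal E$, determined by the regressors and of probability at least $1-C/n$, on which all $g\in\mathcal G$ satisfy
$$\widehat P_1g^2\le C(\widehat P_0g^2+\delta),\qquad|\widehat P_0(wg)-P_1g|+|\widehat P_1g-P_1g|\le Cs(g).\tag{B.1}$$
Since $y=x'(ye_1)$, the lemma also gives, with probability at least $1-C/n$,
$$\Big|\frac1n\sum_iU_i(y)g(X_i)\Big|\le Cs(g)\quad\text{for all }y\in\mathbb R,\ g\in\mathcal G.\tag{B.2}$$

**Lemma B.2 (Maximal inequality).** *Let $(V_i,W_i)$ be independent pairs with $V_i$ real, let $I$ be an interval, and put $H_i(y)=\Pr(V_i\in I,V_i\le y\mid W_i)$. Let $a_i$ be constants, and let $\xi_i$ be standard normal variables independent of each other and of the pairs. For $p\in\{2,4\}$,*
$$E\Big\|\sum_ia_i\xi_iH_i\Big\|^p+E\Big\|\sum_ia_i(H_i-EH_i)\Big\|^p\le C\,E\Big(\sum_ia_i^21\{V_i\in I\}\Big)^{p/2}.$$

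*Proof.* By Jensen's inequality we may take $W_i=V_i$. By symmetrization, the second term is at most a multiple of the first. Condition on the $V_i$ and sort them. The supremum is then at most a maximum of partial sums of independent centered normal variables, and Doob's inequality applies. ∎

We use this lemma with $V_i=Y_i$, conditionally on the regressors, taking $W_i=V_i$ or $W_i$ constant. We also use it with $V_i$ drawn from $F(\cdot|\tilde X_i)$, taking $W_i=\tilde X_i$ or $W_i$ constant.

## Appendix C. Proof of Lemma 2.1

(1) Under QR, $\{F(y|\cdot)\ge u\}=\{x'(ye_1-\beta(u))\ge0\}$ for $u\in(0,1)$. On a finite set, the level $u=1$ can be replaced by a slightly smaller one. In an index model, each level set is the preimage of a ray under $x\mapsto x'\beta(y)$.

(2) Let $f_k\to f$ on a finite set. Choose $\bar u<u$ above all values of $f$ that are smaller than $u$. Then $\{f\ge u\}=\{f_k\ge\bar u\}$ for large $k$.

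(3) For nondecreasing $h$, the set $\{t:h(t)\le y\}$ is empty, the whole line, or a closed or open lower ray. In the open case use (2).

(4) Betweenness makes $\{f\ge u\}$ and $\{f<u\}$ convex. Finite subsets of these two sets then have disjoint convex hulls and can be strictly separated. For the converse, apply the definition to three collinear points. ∎

## Appendix D. Proof of Theorems 4.1 and 4.2

### D.1. Proof of Theorem 4.1

On $\mathcal E$ we have $B(w)\le C$. The vector $w$ is feasible in (3.2), so $J(\widehat w)\le J(w)$. Hence
$$\|\widehat w\|_n^2\le\|w\|_n^2+C/\log n\le C,\qquad B(\widehat w)\le C(\log n)^{1/2}.\tag{D.1}$$
By direct calculation and Condition E,
$$\mathrm{Rem}(y)=\int_0^1\Big[\widehat P_1g_{y,u}-\frac1n\sum_i\widehat w_ig_{y,u}(X_i)\Big]du .$$
Its absolute value is at most $B(\widehat w)\int s(g_{y,u})\,du$. By Jensen's inequality this is at most $2B(\widehat w)(\delta e_n)^{1/2}$. For the risk bound, apply Lemma B.2 with $I=\mathbb R$ and $p=2$ to the two sums in (4.1). For the first sum, condition on all regressors and use (D.1). ∎

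### D.2. Proof of Theorem 4.2 and Remark 4.1

**Step 1. (Decoupling the weights from sample 1.)** Define $B^\circ$, $J^\circ$ and $w^\circ$ like $B$, $J$ and $\widehat w$, but with $P_1$ in place of $\widehat P_1$. Then $w^\circ$ depends only on $\mathbf X=(X_1,\dots,X_n)$. On $\mathcal E$, (B.1) gives $|B-B^\circ|\le C$, and so $|J^{1/2}-(J^\circ)^{1/2}|\le C(\log n)^{-1/2}$ at every $v$. Both minima are at most $C$. Since $J^\circ-\|\cdot\|_n^2$ is convex,
$$\|\widehat w-w^\circ\|_n^2\le J^\circ(\widehat w)-J^\circ(w^\circ)\le C(\log n)^{-1/2}.$$
Define
$$\mathbb Z_n=\frac1{\sqrt n}\sum_i\big[w_i^\circ U_i+F(\cdot|\tilde X_i)-\theta\big],\qquad\mathbb Z_n^*=\frac1{\sqrt n}\sum_i\big[\xi_iw_i^\circ U_i+\tilde\xi_i(F(\cdot|\tilde X_i)-\theta)\big].$$
Theorem 4.1 and Lemma B.2 give $\|\sqrt n(\widehat\theta-\theta)-\mathbb Z_n\|=o_{\Pr}(1)$.

**Step 2. (The bootstrap process.)** Condition on the data, and take a $1/n$-net of $\mathcal G$ on $\mathcal S$ of size $n^{Cd}$. Use the Gaussian tail bound, a union bound, $\widehat w_i\le\log n$ and (B.1). With probability tending to one, all $g\in\mathcal G$ satisfy
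$$\Big|\frac1n\sum_i\xi_i\widehat w_ig(X_i)\Big|+\Big|\frac1n\sum_i\tilde\xi_ig(\tilde X_i)\Big|\le Cs(g)\log n .$$
By Condition E, replacing $\widehat F$ by $F$ in $\widehat{\mathbb Z}^*$ therefore costs at most $C(e_nd\log^3n)^{1/2}\to0$. Replacing $\widehat w$ by $w^\circ$ then costs $o_{\Pr}(1)$ by Lemma B.2. Replacing $\widehat\theta$ by $\theta$ costs $\|\widehat\theta-\theta\|\,O_{\Pr}(1)$. Thus $\|\widehat{\mathbb Z}^*-\mathbb Z_n^*\|=o_{\Pr}(1)$.

**Step 3. (Gaussian approximation.)** Condition on $\mathbf X$, on the event $\|w^\circ\|_n\le C$. Let $\nu$ be the measure with distribution function $n^{-1}\sum_i(w_i^\circ)^2F(\cdot|X_i)+\theta$. Its total mass is at most $C$. Fix $\tau\in(0,1)$. Partition $\mathbb R$ into at most $C/\tau$ cells, each a single point or an open interval $I$ with $\nu(I)\le\tau$.

By Lemma B.2, the oscillation of $\mathbb Z_n$ or $\mathbb Z_n^*$ over $I$ has fourth moment at most $C\{\nu(I)^2+\nu(I)\log^2n/n\}$. Summing over $I$, the largest oscillation has fourth moment at most $C(\tau+\log^2n/n)$.

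Choose one point in each cell. At these points, $\mathbb Z_n$ is a sum of independent centered vectors of bounded dimension. Their coordinates are at most $n^{-1/2}\log n$ in absolute value, and their total covariance $\Sigma_n$ is bounded. By Lindeberg's theorem, applied along subsequences, the bounded Lipschitz distance between this sum and $N(0,\Sigma_n)$ tends to zero uniformly. At the same points $\mathbb Z_n^*$ is Gaussian given the data. Its covariance is $\Sigma_n+O_{\Pr}(n^{-1/2}\log n)$ by Chebyshev's inequality.

Let $n\to\infty$ and then $\tau\to0$. It follows that the Lévy distance between the law of $\|\mathbb Z_n\|$ given $\mathbf X$ and the law of $\|\widehat{\mathbb Z}^*\|$ given the data is $o_{\Pr}(1)$. Let $c_n(\cdot)$ be the quantile function of the former law, which depends only on $\mathbf X$. For each small $h>0$, with probability tending to one,
$$c_n(1-\alpha-h)-h\le\widehat c\le c_n(1-\alpha+h)+h .$$
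Together with Step 1, this proves part (1).

**Step 4. (Fixed distribution.)** Let $f$ be a finite linear combination of half-space indicators. By (D.1) and $B(w)\le C$, we have $n^{-1}\sum_i(\widehat w_i-w(X_i))f(X_i)=o_{\Pr}(1)$. Such functions are dense in $L^2(P_0)$, because a finite signed measure that vanishes on all half-spaces is zero. Approximating $w$ by $f$ and using (D.1) again,
$$\|\widehat w-w\|_n^2=\|\widehat w\|_n^2-\|w\|_n^2+\frac2n\sum_iw(X_i)\big(w(X_i)-\widehat w_i\big)\le o_{\Pr}(1).\tag{D.2}$$
By Lemma B.2 we may replace $w^\circ$ by $w$ in $\mathbb Z_n$ and $\mathbb Z_n^*$.

The families $w1\{Y\le y\}$, $wF(y|\cdot)$ and $F(y|\cdot)$ are bounded and monotone in $y$. They have polynomial bracketing numbers and are Donsker. The two convergence claims follow, the second by the conditional multiplier central limit theorem (VW, Theorem 2.9.6). The norm of a nonzero tight centered Gaussian element has a continuous distribution (Davydov, Lifshits, and Smorodina, 1998, Theorem 11.1). This gives the coverage claim.

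Finally, (D.1) and (D.2) use only Condition S. Each first stage $\widehat F(y|\cdot)$ is a mixture of elements of $\mathcal D\subset\mathcal G$. The terms of (3.3) involving $\widehat F$ therefore sum to at most $B(\widehat w)(\delta^{1/2}+\delta)=o_{\Pr}(1)$ in absolute value. The remaining term converges uniformly to $\theta$ by (D.2). This proves Remark 4.1. ∎

## Appendix E. Proof of Lemma 5.1

### E.1. Distribution regression and the half-space model

Under DR, $g=\widehat F(y|\cdot)-F(y|\cdot)$ belongs to $\mathcal G$. Optimality and (B.2) give $\widehat P_0g^2\le Cs(g)+1/n$. Hence $\widehat P_0g^2\le C\delta$, and we take $g_{y,u}=g$.

Under HS, let $g_{y,u}=1_{\widehat H(y,u)}-1_H$, where $H$ is a half-space that agrees with $\{F(y|\cdot)\ge u\}$ on $\mathcal S$. Optimality and (B.2) give
$$\widehat P_0\big(|F(y|\cdot)-u|\,g_{y,u}^2\big)\le\frac1n\sum_iU_i(y)g_{y,u}(X_i)\le Cs(g_{y,u}).$$
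The integral of $|F(y|x)-u|$ over a set of $u$ of measure $t$ is at least $t^2/4$. Put $e=\int\widehat P_0g_{y,u}^2\,du$. Integrating over $u$ and applying Jensen's inequality on both sides gives $e^2/4\le C\{(\delta e)^{1/2}+\delta\}$. Hence $e\le C\delta^{1/3}$.

### E.2. Key ingredient for quantile regression

The next lemma is deterministic. Its proof uses dyadic chaining of the Rademacher–Menshov type.

**Lemma E.1.** *Let $G$ and $\tilde G$ be candidates with $\sup_\Gamma|G[\Gamma]^{1/2}-\tilde G[\Gamma]^{1/2}|\le\delta_1^{1/2}$. Put $\kappa(x)=\|G(\cdot|x)-\tilde G(\cdot|x)\|$. For every integer $l\ge0$ and $\epsilon=2^{-l}$,*
$$\widehat P_0\{\epsilon/2<\kappa\le\epsilon\}\le C\delta_1(l+3)^7/\epsilon^2 .$$

*Proof.* All sets are restricted to $\mathcal S$. By symmetry it suffices to treat the points with $\kappa\le\epsilon$ and $\sup_y(G-\tilde G)>\epsilon/2$. Let $L=l+3$, and call the multiples of $2^{-L}$ in $[0,1)$ grid points.

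Let $b_k$ and $\tilde b_k$ be the coefficients of $G$ and $\tilde G$. For $u>0$ put $q_u(x)=x'b_{\lceil nu\rceil}$, so that $G(y|x)\ge u$ if and only if $q_u(x)\le y$. Define $\tilde q_u$ likewise. Let $q_0$ be a constant below all the values $x'b_1$ and $x'\tilde b_1$. Put
$$f_u(x)=G(q_u(x)|x),\qquad\tilde f_u(x)=\tilde G(q_u(x)|x),\qquad\Delta_u=f_u-\tilde f_u .$$
Then $f_u\ge u$ and $\Delta_0=0$. Both $f_u$ and $\tilde f_u$ are quasi-linear; for instance, $\{\tilde f_u\ge t\}=\{\tilde q_t\le q_u\}$.

**Step 1. (A large increment over a short interval.)** Fix a point $x$ as above, and $y$ with $G(y|x)-\tilde G(y|x)>\epsilon/2$. Let $u$ be the largest grid point not exceeding $G(y|x)$. Then $u>0$ and $q_u(x)\le y$, so $\Delta_u(x)\ge u-\tilde G(y|x)>\epsilon/4$.

Among the positive grid points with the same value of $q_u(x)$, replace $u$ by one with the shortest binary expansion. This leaves $\Delta_u(x)$ unchanged. Telescope $\Delta_u(x)$ along the binary truncations of $u$. We find an index $j$, at most the length of $u$, and consecutive truncations $v_0\in2^{1-j}\mathbb N_0$ and $v_1=v_0+2^{-j}$, such that
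$$\Delta_{v_1}(x)-\Delta_{v_0}(x)>\frac{\epsilon}{4L},\qquad f_{v_1}(x)\le v_2:=v_0+2^{1-j}.\tag{E.1}$$
To prove the second inequality, suppose it fails. Then $f_u(x)\ge f_{v_1}(x)>v_2>u$. So $v_2<1$ and $q_{v_2}(x)=q_u(x)$. But $v_2$ has a shorter expansion than $u$, a contradiction.

**Step 2. (Cells.)** Fix a grid point $u$ and let $h=\epsilon/(16L)$. We claim that $\{\kappa\le\epsilon\}$ is covered by at most $CL^2$ cells, each an intersection of at most four half-spaces, on each of which $\Delta_u$ oscillates by at most $h$. This is trivial for $u=0$, so let $u>0$.

At points with $f_u\le u+3\epsilon$, the pair $(f_u,\tilde f_u)$ lies in $[u-\epsilon,u+4\epsilon]^2$. Cut this square into squares of side $h/2$ and take preimages.

At points with $f_u>u+3\epsilon$, put $\bar u=u+2\epsilon<1$. The left limit of $\tilde G(\cdot|x)$ at $q_u(x)$ is at most $u+\epsilon$, and its value there exceeds $\bar u$. So these points lie in $A_0=\{\tilde q_{\bar u}=q_u\}$, which is an intersection of two half-spaces. On $A_0$ we have $\Delta_u=f_u-f^*$, where $f^*(x)=\tilde G(\tilde q_{\bar u}(x)|x)$.

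We show that $f_u-f^*$ is quasi-linear. Set $b_{n+1}=b_n+e_1$ and, for $\lambda\in(0,1)$,
$$\gamma_\lambda=\sum_{k=\lceil nu\rceil}^n\lambda^k(b_{k+1}-b_k).$$
All terms of $x'\gamma_\lambda$ are nonnegative, and the first positive one has index $k=nf_u(x)$. Define $\tilde\gamma_\lambda$ in the same way from the $\tilde b_k$ and $\bar u$. Then
$$f_u(x)-f^*(x)=\lim_{\lambda\downarrow0}\frac{\log(x'\gamma_\lambda/x'\tilde\gamma_\lambda)}{n\log\lambda}.$$
Each function on the right is quasi-linear, and so is the limit by Lemma 2.1(2). Cutting $A_0$ according to the value of $f_u-f^*$ in $[-\epsilon,\epsilon]$, in steps of $h$, proves the claim.

**Step 3. (Counting.)** Fix $j$ and $v_0$. The points with $\kappa\le\epsilon$ that satisfy (E.1) are covered by at most $CL^4$ sets $A$. Each is the intersection of a cell for $v_0$, a cell for $v_1$, and $\{f_{v_1}\le v_2\}$, and hence of at most nine half-spaces. If $A$ contains such a point, then $\Delta_{v_1}-\Delta_{v_0}\ge\epsilon/(8L)$ throughout $A$. For the test region $\Gamma=\{x\in A,\ q_{v_0}(x)<y\le q_{v_1}(x)\}$ we therefore have
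$$\frac{\epsilon}{8L}\widehat P_0(A)\le G[\Gamma]-\tilde G[\Gamma]\le2(\delta_1G[\Gamma])^{1/2}\le2\big(\delta_12^{1-j}\widehat P_0(A)\big)^{1/2}.$$
Thus $\widehat P_0(A)\le C\delta_1L^22^{-j}/\epsilon^2$. Sum over the sets $A$, the $2^{j-1}$ values of $v_0$, and $j\le L$. ∎

### E.3. Quantile regression

Let $F^\circ$ be the candidate with $b_k=\beta((k-1/2)/n)$. Then $|F^\circ-F|\le1/(2n)$. Apply Lemma B.1 to the mean-zero functions
$$1_A(x)\,1\{x'(\bar b-b)\ge0\}\,\big[1\{y\le x'\bar b\}-1\{y\le x'b\}-F(x'\bar b|x)+F(x'b|x)\big].$$
With probability at least $1-C/n$, all test regions satisfy
$$|\widehat P_0(\Gamma)-F[\Gamma]|\le C\big\{\delta^{1/2}(\widehat P_0(\Gamma)+F[\Gamma])^{1/2}+\delta\big\}.$$
This implies $|\widehat P_0(\Gamma)^{1/2}-F[\Gamma]^{1/2}|\le C\delta^{1/2}$. So the criterion (3.1) is at most $C\delta^{1/2}$ at $F^\circ$, and hence also at $\widehat F$.

Lemma E.1 now applies to $\widehat F$ and $F^\circ$ with $\delta_1=C\delta$. Summing over dyadic $\epsilon\in[1/n,1]$,
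$$\sup_y\widehat P_0|\widehat F(y|\cdot)-F(y|\cdot)|\le\frac Cn+\sum_\epsilon\epsilon\min\Big\{1,\frac{C\delta\log^7n}{\epsilon^2}\Big\}\le C\delta^{1/2}\log^{7/2}n .$$
Both $\widehat F(y|\cdot)$ and $F(y|\cdot)$ are quasi-linear on $\mathcal S$, so Condition E follows. ∎

## Appendix F. Proof of Theorem 5.1 and Corollary 5.1

The upper bounds are trivial if $\delta>1$. Otherwise they follow from Theorem 4.1 and Lemma 5.1, because $\delta e_n\log n\le C(d/n)^{2a}\log^6n$. The same inequality and Theorem 4.2 give Corollary 5.1(1).

All three models contain Bernoulli outcomes independent of $X$, which gives the lower bound $cn^{-1/2}$. This term dominates when $D:=d-3<C_0\log n$, for any fixed $C_0$. So assume that $D\ge C_0\log n$ with $C_0$ large, and put $\lambda=4(\log n)^{1/2}$.

### F.1. Main ingredient: a hidden direction

**Lemma F.1.** *Let $D\ge64\log n$, and let $\omega$ be uniform on the unit sphere of $\mathbb R^D$. Given $\omega$, we observe two independent objects:*

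*(a) a variable with density $L_\omega$ relative to a probability measure $\mu$, where $\int L_\omega^2\,d\mu\le e^{D/32}$ for all $\omega$;*

*(b) $N\le n$ independent vectors with density $1+\sigma\rho\sin(\lambda\omega'z)$ relative to $N(0,I_D)$, where $0\le\rho\le1$ and $N\rho^2\le D/32$.*

*Then the laws of the observations under $\sigma=1$ and $\sigma=-1$ are within $2n^{-2}$ in total variation.*

*Proof.* We compare each law with the law under $\sigma=0$. Let $R_\omega$ be the likelihood ratio of the $N$ vectors, and let $\tilde\omega$ be an independent copy of $\omega$. Under $\sigma=0$,
$$E[R_\omega R_{\tilde\omega}\mid\omega,\tilde\omega]=\big(1+\rho^2e^{-\lambda^2}\sinh(\lambda^2\omega'\tilde\omega)\big)^N=:\Psi(\omega'\tilde\omega).$$
Since $e^{-\lambda^2/2}=n^{-8}$, we have $\Psi(t)-1\le n^{-7}+e^{D/32}1\{t>1/2\}$. The standard bound for spherical caps gives $\Pr(\omega'\tilde\omega>1/2)\le e^{-D/8}$. By the Cauchy–Schwarz inequality, the $L^1$ distance to the law under $\sigma=0$ is at most
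$$\int\Big(E_{\omega,\tilde\omega}\big[L_\omega L_{\tilde\omega}(\Psi(\omega'\tilde\omega)-1)\big]\Big)^{1/2}d\mu\le n^{-7/2}+\big(e^{D/32}e^{D/32}e^{-D/8}\big)^{1/2}\le2n^{-2}.$$
Total variation is half the $L^1$ distance, and the triangle inequality completes the proof. ∎

### F.2. The common construction

Let $X=(1,T,T^2,Z')'$. Under $P_0$, the group label $T$ takes each value $1,\dots,K$ with probability $p$, and then $Z\sim N(0,I_D)$. With the remaining probability, $T=0$ and $Z=0$. Draw $\omega_1,\dots,\omega_K$ independently and uniformly from the sphere. For $\sigma=\pm1$, let
$$w(x)=1+\sigma\rho\sin(\lambda\omega_t'z)\quad(t\ge1),\qquad w(x)=1\quad(t=0).$$
This is a density ratio bounded by 2. In each model we shall arrange that
$$F(0|x)=\pi_t+\gamma\Pr(\zeta\le\omega_t'z),\qquad t\ge1,\tag{F.1}$$
for constants $\pi_t$ and $\gamma$ and a variable $\zeta$ with $\Pr(|\zeta|\le1/\lambda)\ge0.9$.

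Let $\varphi$ be the standard normal density. Integrating by parts twice gives, uniformly in $s$,
$$\int_s^\infty\varphi(z)\sin(\lambda z)\,dz=\lambda^{-1}\varphi(s)\cos(\lambda s)+O(\lambda^{-2}).$$
Also $E[\varphi(\zeta)\cos(\lambda\zeta)]\ge0.9\,\varphi(1)\cos1-0.1\,\varphi(0)>0$. By rotation invariance, $\theta(0)$ depends on $\sigma$ but not on the directions. Its two values therefore differ by at least
$$cKp\rho\gamma/\lambda .\tag{F.2}$$

In each case below, $K\le n$ and $np\ge6\log n$. By Chernoff's bound, with probability at least $1-2/n$ every group $t\ge1$ has at most $2np$ observations in each sample. The law of the labels does not depend on the parameters. Given the labels, the groups are independent, and the data of group $t$ involve only $\omega_t$ and $\sigma$. (For QR this will hold in a limit experiment.)

If Lemma F.1 applies to every group, the two mixtures are thus within $C/n$ in total variation. Le Cam's two-point argument then bounds $\mathcal R_n$ below by a multiple of (F.2). Moreover, any band with uniform coverage $1-\alpha$ contains both values of $\theta(0)$ with probability at least $1-2\alpha-o(1)$ under either mixture. This gives Corollary 5.1(2). It remains to specify $F$ and to check the two bounds in Lemma F.1.

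### F.3. Distribution regression

Take $K=1$, $\rho=\gamma=1$ and $p=D/(64n)$. Let $Y\in\{0,1\}$ with $F(0|x)=\Lambda(A\omega_1'z)$. For a large enough scalar $A$, (F.1) holds. Relative to outcomes generated by fair coins, $\int L_\omega^2\,d\mu\le2^{2np}\le e^{D/32}$. Also $2np\rho^2\le D/32$. The separation (F.2) is at least $cd/(n\lambda)$.

### F.4. The half-space model

Take $K=\lceil(128n/D)^{1/3}\rceil$, $p=\rho=1/K$ and $\gamma=1/(2K)$. Let $Y\in\{0,1\}$ obey (F.1) with $\zeta=0$ and $\pi_t=1/4+(t-1)\gamma$. The nontrivial level sets of $F(0|\cdot)$ are $\{t>j\}\cup\{t=j,\ \omega_j'z\ge0\}$. On a finite set they coincide with $\{A(t-j)+\omega_j'z\ge0\}$ for large $A$. So HS holds.

In group $t$, let $\mu$ generate outcomes with $\Pr(Y=0)=\pi_t$, independently of $Z$. Each observation contributes a factor of at most $1+\gamma^2/(\pi_t(1-\pi_t))\le1+2/K^2$ to $\int L_\omega^2\,d\mu$. The product is at most $\exp(4n/K^3)\le e^{D/32}$. Also $2np\rho^2=2n/K^3\le D/32$. The separation is at least $c(d/n)^{2/3}/\lambda$.

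For Remark 5.1, truncate $Z$ to a large ball of radius $R$, as in the next subsection, and take $A>2R$. Let $Y^*$ have conditional quantile $A(j-t)-\omega_j'z$ for $u\in(\pi_j,\pi_j+\gamma]$. Extend it by a very negative constant for $u\le1/4$ and a very large constant for $u>3/4$. Then $Y^*$ obeys QR, and $1\{Y^*>0\}$ has the conditional law above.

### F.5. Quantile regression

Take $K=\lceil(C_1\lambda n/D)^{1/2}\rceil$, $p=\gamma=1/K$ and $\rho=K^{-1/2}$. Let $\zeta$ be uniform on $[-1/\lambda,1/\lambda]$. Condition $Z$ to lie in the ball of radius $R$. By symmetry, $w$ is still a density ratio. For $u=(k-1+v)/K$, with $k\in\{1,\dots,K\}$ and $v\in(0,1]$, define
$$x'\beta(u)=(k-t)+\frac{v(k-t)^2}{2K^2}+h\Big\{\frac{2v-1}{\lambda}-\omega_k'z\Big\},\qquad0<h<\frac1{8(1+R)} .$$
This expression is linear in $x=(1,t,t^2,z')'$ and strictly increasing in $v$. Its values on block $k$ lie in $(k-t-1/8,\ k-t+5/8)$. It is therefore a conditional quantile function, and $(Y,T)$ reveals the block. Also, (F.1) holds with $\pi_t=(t-1)/K$.

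On block $k=t$, the rescaled outcome $Y/h$ is distributed as $\zeta-\omega_t'Z$. On a block $k\ne t$, the outcome is uniform on an interval. As $h\to0$, this interval tends to $[k-t,\ k-t+(k-t)^2/(2K^2)]$, uniformly in $z$ and the directions.

Fix $n$, and let $h\to0$ and then $R\to\infty$. After the rescaling, the laws of the data converge in total variation, uniformly in the parameters. In the limit experiment $Z$ is not truncated, and the outcomes on blocks $k\ne t$ have parameter-free laws. The two values of $\theta(0)$ converge as well. We choose $R$ and $h$ so that the total variation error is at most $1/n$ and at least half of the separation is retained. It then suffices to apply Lemma F.1 in the limit experiment.

In group $t$, let $\mu$ differ from the true law only on block $t$, where it draws $Y/h$ from $N(0,2)$ independently of $Z$. Let $\varphi_2$ be the $N(0,2)$ density. The true conditional density of $Y/h$ on this block is at most $\lambda/2$. So each observation contributes to $\int L_\omega^2\,d\mu$ a factor of at most
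$$1+\frac{\lambda}{2K}\,E\Big[\frac1{\varphi_2(\zeta-\omega_t'Z)}\Big]\le1+\frac{C\lambda}{K}.$$
The product is at most $\exp(2C\lambda n/K^2)$, which is at most $e^{D/32}$ for large $C_1$. Also $2np\rho^2=2n/K^2\le D/32$. The separation is at least
$$cK^{-3/2}/\lambda\ge c(d/n)^{3/4}\lambda^{-7/4}\ge c(d/n)^{3/4}/\log n .$$
This completes the proof. ∎

## Appendix G. Proof of Theorem 6.1

Here constants may depend on $d$. Put $m=d-1$ and $k=d/2-1\ge1$. Let $\ell$ be the Legendre polynomial of degree $k+1$, which is orthogonal on $[-1,1]$ to all polynomials of degree at most $k$. For real $y$, $y^{1/m}$ denotes the real root.

The idea is as follows. To reproduce the bunching, a fitted quantile curve must have all its roots close together. Such a curve nearly satisfies one population moment equation. Sampling noise forces the fitted curve to violate that equation by an amount of order $n^{-1/2}$.

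**Lemma G.1.** *Let $q$ be a real polynomial of degree $m$ with leading coefficient in $[-2,-1/2]$. Suppose $|q|\le r^m$ on an interval of length $\tau r$ that contains a point $t_0$ with $|t_0|\le1-h$, where $\tau,h>0$. Then, for $r\le r_0(d,\tau,h)$,*
$$\Big|\int_{-1}^1(t-t_0)^{k-1}\ell(t)\,q(t)^{1/m}\,dt\Big|\le C(d,\tau,h)\,r^{d/2}.$$

*Proof.* The polynomial $z\mapsto r^{-m}q(t_0+rz)$ is bounded by one on an interval of length $\tau$ containing zero. Its coefficients are therefore bounded. Its leading coefficient is bounded away from zero, so its complex roots are bounded too. Thus the roots of $q$ are $t_0+z_i$ with $|z_i|\le R/4$, where $R=Cr$. Take $r$ small enough that $R<h$.

Write $s=t-t_0$, and let $-A$ be the leading coefficient. For real $s$ with $|s|\ge R$,
$$q(t)^{1/m}=-A^{1/m}s\prod_{i=1}^m(1-z_i/s)^{1/m}=\sum_{j\ge0}c_js^{1-j},$$
with principal branches in the product. Cauchy's estimate gives $|c_j|\le C(R/2)^j$. We split the integral into four parts.

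(i) On $|s|<R$ the integrand is $O(R^k)$, so this region contributes $O(R^{k+1})$.

(ii) For $j\le k$, the function $s^{k-j}\ell(t)$ integrates to zero over $[-1,1]$. Its integral over $|s|\ge R$ is therefore $O(R^{k-j+1})$. The $j$-th term contributes $O(R^{k+1})$.

(iii) For $j=k+1$, the integrand is $c_{k+1}\ell(t)/s$. We have $\ell(t)=\ell(t_0)+O(|s|)$, and the integral of $1/s$ over $\{t\in[-1,1]:|s|\ge R\}$ equals $\log\{(1-t_0)/(1+t_0)\}$. This term contributes $O(R^{k+1})$.

(iv) The terms with $j\ge k+2$ give an integrand that is $O(R^{k+2}/s^2)$. They contribute $O(R^{k+1})$.

Since $k+1=d/2$, the lemma follows. ∎

**Step 1. (Properties of the fit.)** Let $\widehat q_u(t)=(1,t,\dots,t^m)\widehat\beta(u)$ and $v=4u-2$. The population check-function objective is convex in the coefficient and jointly continuous. Its unique minimizer is $\beta(u)$, because $F(\cdot|t)$ is strictly increasing on its support and the design has full rank. The data are bounded, so the uniform law of large numbers and convexity give
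$$\sup_{u\in[\varepsilon,1-\varepsilon]}|\widehat\beta(u)-\beta(u)|=o_{\Pr}(1).\tag{G.1}$$
Almost surely at most $d$ residuals vanish. The subgradient condition then gives $\widehat P_0[X(1\{Y\le\widehat q_u(T)\}-u)]=O(1/n)$. The functions $X1\{Y\le X'b\}$ form a Donsker class. They are $L^2$-continuous in $b$, because $F(\cdot|t)$ is continuous. Stochastic equicontinuity yields, for each fixed $u$,
$$\sqrt n\,P_0\big[X\{F(\widehat q_u(T)|T)-u\}\big]=-W_n(u)+o_{\Pr}(1),\tag{G.2}$$
where $W_n(u)=n^{-1/2}\sum_iX_i(1\{V_i\le v\}-u)$ has a nonsingular normal limit. By (G.1), with probability tending to one,
$$F(\widehat q_u(t)|t)-u=\{t-v+\widehat q_u(t)^{1/m}\}/4\quad\text{for all }t\in[-1,1].\tag{G.3}$$

**Step 2. (The fit rarely bunches.)** Let $r=c_0n^{-1/d}$, and let $A_u$ be the Lebesgue measure of $\{t\in[-1,1]:|\widehat q_u(t)|\le r^m\}$. By (G.1), with probability tending to one, all the leading coefficients lie in $[-2,-1/2]$. Then this set is a union of at most $m$ intervals. Each of its points is within $2r$ of a root of $\widehat q_u$, so $A_u\le4mr$.

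Fix $\tau>0$ and $u$. If $|v|>1$, then $A_u=0$ with probability tending to one. Suppose $|v|<1$. On the event $A_u>\tau r$, one of the intervals has length at least $\tau r/m$. Choose $t_0$ in it. By (G.1), $t_0=v+o_{\Pr}(1)$ on this event.

The polynomial $(t-t_0)^{k-1}\ell(t)$ has degree $2k\le m$. It therefore equals $(1,t,\dots,t^m)\psi(t_0)$, for a nonzero vector $\psi(t_0)$ that is continuous in $t_0$. It is orthogonal to $t-v$ on $[-1,1]$, since $(t-t_0)^{k-1}(t-v)$ has degree $k$. Multiply (G.2) by $\psi(t_0)'$, and use (G.3) and Lemma G.1. On the event $A_u>\tau r$ we obtain
$$|\psi(v)'W_n(u)|\le C(d,\tau,u)\,c_0^{d/2}+o_{\Pr}(1).$$
Hence $\limsup_n\Pr(A_u>\tau r)\to0$ as $c_0\to0$, for every $u\in[\varepsilon,1-\varepsilon]$ with $|v|\ne1$.

**Step 3. (Conclusion.)** Take $\tau=\alpha/8$. By the reverse Fatou lemma and dominated convergence, we can choose $c_0$ so small that
$$\limsup_nE\int_\varepsilon^{1-\varepsilon}\min\{A_u/r,\,4m\}\,du\le\alpha/4 .$$
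By Markov's inequality, $\int A_u\,du\le r/4$ with probability at least $1-\alpha-o(1)$. Uniformly over unions of $m$ intervals, $\widehat P_1$ differs from the uniform law on $[-1,1]$ by $O_{\Pr}(n^{-1/2})=o_{\Pr}(r)$. So, with probability at least $1-\alpha-o(1)$,
$$\widehat\theta^{\,\mathrm{plug}}(r^m)-\widehat\theta^{\,\mathrm{plug}}(-r^m)\le r/8+o_{\Pr}(r)\le r/4 .$$
On the other hand, $\theta(y)=(2+y^{1/m})/4$ for $|y|\le1$, so $\theta(r^m)-\theta(-r^m)=r/2$. The error is therefore at least $r/8$ at one of the points $\pm r^m$, and both points tend to zero. ∎
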